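# Disambiguation of Weak Supervision with Kernel Weights: A Sharp Ambiguity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial labelling, each input comes with a set of candidate labels. Cabannes, Bach and Rudi proposed a disambiguation algorithm, proved that it converges exponentially with nearest neighbor weights, and suggested that the result extends to kernel weights. We determine how far it extends. Every finite proper loss has a threshold $\eta^*\in(0,1]$, described by semidefinite constraints. When the ambiguity degree is below it, the algorithm with kernel ridge weights recovers every label, up to an exponentially small failure probability. Above it, the worst-case excess risk stays bounded away from zero, for every smooth kernel in sufficient dimension and every regularization. A symmetric loss has $\eta^*=1$ exactly when it is of negative type. A binary loss with cost ratio $\rho\ge1$ has $\eta^*=\min\{1,16/(1+\rho)^2\}$.

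## 1. Introduction

An annotator who cannot name a label can often rule some out. A physician may narrow a diagnosis down to two diseases, and a user may compare a few items without ranking them all. Errors in such problems rarely have equal costs, which calls for methods that accept both incomplete labels and a general loss.

Cabannes et al. (2021a) give such a method. It selects one label in each candidate set so that similar inputs receive compatible labels, and then learns from the completed data. Similarity is expressed through weights. With nearest neighbor weights, they prove exponential rates for every proper loss and every ambiguity degree $\eta<1$. Their regression and classification experiments use kernel ridge weights instead, and their Section 4.3 suggests that the analysis should then mainly require the regression function to lie in the kernel's Hilbert space.

Kernel ridge weights can be negative, so the algorithm can be rewarded for creating disagreements between labels. We identify when this reward exceeds what the disagreements cost. After recalling the setup in Section 2, we proceed in three steps.

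- Section 3 defines the threshold $\eta^*(\ell)$ of a loss $\ell$ and characterizes the losses with $\eta^*=1$.
- Section 4 proves exponential rates below the threshold. It also yields exact recovery for the Diffrac algorithm under non-ambiguous partial labels.
- Section 5 proves matching lower bounds above the threshold. It also gives an example, with the Gaussian kernel on a circle, where all true labels are equal and the algorithm mislabels a tenth of the inputs.

Earlier work is discussed in Section 6 and open questions in Section 7. Full proofs are in Appendix A.

## 2. Disambiguation with Kernel Weights

Let $\mathcal Y$ have $m\ge2$ elements. The loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ is *proper*: it is zero on the diagonal and positive elsewhere. Write $L=(\ell(a,b))_{a,b}$. Let $\ell_{\min},\ell_{\max}$ be the extreme off-diagonal entries, and $\rho=\ell_{\max}/\ell_{\min}$. The canonical basis of $\mathbb R^m$ is $(e_a)$.

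We observe $n$ independent pairs $(x_i,s_i)$ from a distribution $\nu$ on $\mathcal X\times2^{\mathcal Y}$. Each set $s_i$ contains the true label $y_i^*=f^*(x_i)$. The excess risk of an estimator is $\mathcal E(f_n)=\mathbb E\,\ell(f_n(X),f^*(X))$, where the expectation includes the sample.

Let $k$ be a measurable positive semidefinite kernel with $k(x,x)\le1$, separable reproducing space $\mathcal G$, and feature map $x\mapsto k_x$. For $\lambda>0$ and $\mathbf K=(k(x_i,x_j))$, the kernel ridge weights and their matrix are
$$
\alpha(x)=(\mathbf K+n\lambda I)^{-1}(k(x_j,x))_{j\le n},\qquad A=(\alpha_j(x_i))_{ij}.
$$
The matrix $A$ is symmetric and $0\preceq A\preceq I$. For any $n\times n$ matrix $M$, put
$$
J_M(z,y)=\frac1n\sum_{i,j}M_{ij}\,\ell(z_i,y_j).
$$
With $C_n=\prod_i s_i$, the algorithm of Cabannes et al. (2021a, Eqs. (4) and (5)) is
$$
\hat y\in\operatorname*{arg\,min}_{y\in C_n}\ \min_{z\in\mathcal Y^n}J_A(z,y),\tag{1}
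$$
$$
f_n(x)\in\operatorname*{arg\,min}_{a\in\mathcal Y}\sum_j\alpha_j(x)\,\ell(a,\hat y_j).\tag{2}
$$
Our results hold however ties are broken.

## 3. The Threshold of a Loss

Near a given input, a candidate solution of (1) is described by the true label $c$, the prediction $a$, and the distribution $q$ of the selected labels. If each wrong label is a candidate with probability at most $\eta$, these *states* range over
$$
\Omega_\eta=\{\omega=(c,a,q)\in\mathcal Y\times\mathcal Y\times\Delta_{\mathcal Y}:\ q_b\le\eta\text{ for all }b\ne c\}.
$$
Let $\mathcal H\subset\mathbb R^m$ be the space of vectors with zero sum. A state has a displacement in $\mathcal H\times\mathcal H$ and a cost,
$$
w(\omega)=(e_a-e_c,\ q-e_c),\qquad \operatorname{cost}(\omega)=\ell(a,c)+\sum_bq_b\,\ell(c,b).
$$
When $J_A$ is expanded around the truth, the cost gives the linear term and the form $(u,v)\mapsto u^\top Lv$ gives the quadratic term.

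**Definition 1 (Threshold).** A quadratic form $N$ on $\mathcal H\times\mathcal H$ is *admissible* if
$$
N(u,v)\ge\max\{0,-u^\top Lv\}\quad\text{for all }u,v\in\mathcal H.
$$
It *certifies* $\eta\in[0,1]$ if, in addition, $N(w(\omega))\le\operatorname{cost}(\omega)$ on $\Omega_\eta$. The threshold $\eta^*(\ell)$ is the supremum of the certified values.

By convexity in $q$, it suffices to check the finitely many *vertex states*, those whose $q$ is a vertex of its polytope. Certification is therefore a semidefinite feasibility problem. The next two lemmas, proved in Appendix A.1, describe the two sides of the threshold.

**Lemma 2 (Strict certificate).** If $\eta<\eta^*$, there are an admissible $N$ and $\theta\in[0,1)$ such that $N(w(\omega))\le\theta\operatorname{cost}(\omega)$ on $\Omega_\eta$.

**Lemma 3 (Obstruction).** If $\eta^*<\eta\le1$, there are a finite set $\Omega\subset\Omega_\eta$, a probability $p$ with support $\Omega$, and a space $\mathcal V\subset L^2(p)$ with the following properties. The space $\mathcal V$ is spanned by the $m$ indicators of the true label and at most $m-1$ other functions. Its orthogonal projection $P$, applied coordinatewise, satisfies
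$$
\mathbb E_{\omega\sim p}\big[e_{a(\omega)}^\top L\,(Pq)(\omega)\big]<0.\tag{3}
$$

Recall that a symmetric loss is of *negative type* if $v^\top Lv\le0$ on $\mathcal H$. Equivalently, it is a squared Euclidean distance between embedded labels (Schoenberg, 1938).

**Proposition 4 (Values of the threshold).**

(a) $\eta^*=1$ if and only if, for all $a,b\in\mathcal Y$,
$$
u^\top Lv\le\ell(a,b)\quad\text{whenever }u,v\in\mathcal H,\ u-v=e_a-e_b.\tag{4}
$$
A symmetric loss satisfies (4) if and only if it is of negative type.

(b) If $m=2$, then $\eta^*=\min\{1,16/(1+\rho)^2\}$.

(c) Every proper loss has $\eta^*\ge4/(m\rho)^2$.

(d) For the shortest path metric of the Paley graph of prime order $m\equiv1\pmod4$, $m\ge73$, we have $m^{-2}\le\eta^*\le72m^{-2}$.

The proof is in Appendix A.2. The 0-1, Hamming, Kendall and square losses have $\eta^*=1$. The loss $|z-y|^r$ on $\{-1,0,1\}$ has $\eta^*<1$ for every $r>2$, as $v=(1,-2,1)$ shows. In binary classification, the threshold falls below one when one error costs more than three times the other. By (b) and (d), neither exponent in (c) can be improved.

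## 4. Consistency Result

### 4.1 Learnability assumptions

We use the kernel distance $d(x,x')=\|k_x-k_{x'}\|$, with closed balls $\mathcal B$. The assumptions are required on a set $\mathcal X_0$ of full measure.

**Assumption 1 (Minimal mass).** For $x\in\mathcal X_0$ and $0<r\le1$, $\nu_{\mathcal X}(\mathcal B(x,r))\ge p_0r^\kappa$.

**Assumption 2 (Non-ambiguity; Cour et al., 2011).** For $x\in\mathcal X_0$, $\mathbb P(f^*(x)\in S\mid X=x)=1$, and $\mathbb P(b\in S\mid X=x)\le\eta$ for all $b\ne f^*(x)$.

**Assumption 3 (Regularity).** Some $g^*\in\mathcal G^m$ with $\|g^*\|\le R$ satisfies $g^*(x)=e_{f^*(x)}$ on $\mathcal X_0$.

Here $p_0,\kappa>0$ and $R\ge1$. We write $\mathcal P(\eta,R,p_0,\kappa)$ for this class of problems. Assumption 3 places the regression function of every label embedding in the reproducing space, and makes it Lipschitz for $d$. These are therefore the three assumptions of Cabannes et al. (2021a), together with the kernel condition they suggest.

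### 4.2 Exponential rates below the threshold

**Theorem 5 (Exact recovery).** Let $\eta<\eta^*(\ell)$. There are $\lambda_0,c_1,c_2>0$, depending only on $(\ell,\eta,R,p_0,\kappa)$, such that the following holds for every kernel, every $\nu\in\mathcal P(\eta,R,p_0,\kappa)$ and every $\lambda\le\lambda_0$. Outside an event of probability at most
$$
c_1\lambda^{-\kappa/2}\exp(-c_2n\lambda^{\kappa/2}),
$$
the pair $(y^*,y^*)$ is the unique minimizer of $J_A$ on $\mathcal Y^n\times C_n$, and $f_n=f^*$ on $\mathcal X_0$. For fixed $\lambda$, the excess risk therefore decays exponentially in $n$.

*Sketch for Theorem 5.* Average the selected labels over small cells. This barely changes the objective, and it produces states in $\Omega_{\eta'}$ for some $\eta'<\eta^*$. Since $0\preceq A\preceq I$, Lemma 2 bounds the gain from the quadratic term by $\theta$ times the cost. All approximation errors are proportional to the number of wrong labels, so even a single wrong label is excluded. Appendix A.3 gives the proof.

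Diffrac (Bach and Harchaoui, 2007), with partial label constraints and no intercept, selects
$$
\hat y\in\operatorname*{arg\,min}_{y\in C_n}\ \min_{g\in\mathcal G^m}\frac1n\sum_i|e_{y_i}-g(x_i)|^2+\lambda\|g\|^2.\tag{5}
$$

**Corollary 6 (Diffrac).** For every proper loss and every $\eta<1$, (5) followed by (2) gives $\hat y=y^*$ and $f_n=f^*$ on $\mathcal X_0$, with a guarantee of the same form as in Theorem 5.

Thus the failure described next can be avoided by using the target loss only at the prediction step.

## 5. Inconsistency Results

### 5.1 Lower bounds above the threshold

Call a kernel on $\mathcal X\subset\mathbb R^D$ *smooth* if its feature map is continuously differentiable near some interior point $o$, and $k_o,\partial_1k_o,\dots,\partial_Dk_o$ are linearly independent. This includes every translation-invariant kernel with a nonzero spectral density of finite second moment, such as the Gaussian kernel and the Matérn kernels of order above one.

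**Theorem 7 (Sharpness).** Let $\eta^*(\ell)<\eta<1$ and $\kappa>0$.

(i) For the linear kernel on the unit ball of $\mathbb R^{2m-1}$, there are $c_3>0$ and a problem satisfying Assumptions 1–3 with the following property. With probability tending to one,
$$
\nu_{\mathcal X}(f_n\ne f^*)\ge c_3\quad\text{simultaneously for all }\lambda>0.
$$

(ii) For every smooth kernel in dimension $D\ge2m-1$, there are $R,p_0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\lambda>0}\ \sup_{\nu\in\mathcal P(\eta,R,p_0,\kappa)}\mathcal E(f_n)>0.
$$

In both parts, candidate sets with at most two elements suffice.

*Sketch for Theorem 7.* Attach a state of Lemma 3 to each sample, and place the inputs so that $A$ is close to a multiple of the projection onto $\mathcal V$. By (3), the minimum of the objective is then negative. Mostly correct predictions cannot attain such a value. For a smooth kernel, we place the inputs in a small ball, where the ridge fits the local coordinates and little else. Appendix A.4 gives the proof.

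Theorems 5 and 7(ii) show that all smooth kernels in dimension at least $2m-1$ share the same threshold.

### 5.2 An example with the Gaussian kernel

Failure does not require specially placed inputs. Let $X$ be uniform on the unit circle, $\mathcal Y=\{0,1\}$ and $f^*\equiv0$. Independently of $X$, let $S=\{0\}$ or $S=\{0,1\}$, each with probability $1/2$. A false alarm costs $\ell(1,0)=1$ and a miss costs $\ell(0,1)=100$.

**Theorem 8 (Uniform inputs).** Take the Gaussian kernel with any fixed bandwidth. This problem satisfies Assumptions 1–3, and there is $\lambda_0>0$ such that, with probability tending to one,
$$
\nu_{\mathcal X}(f_n\ne f^*)\ge\frac1{10}\quad\text{simultaneously for all }\lambda\in[e^{-\sqrt n},\lambda_0].
$$

*Sketch for Theorem 8.* For small $\lambda$, the ridge acts as a sharp low-pass filter. Select the label 1, where allowed, on periodic stripes whose first harmonic is kept and whose higher harmonics are removed. The smoothed frequency of this label is then negative between the stripes. Predicting 0 there has a negative cost, multiplied by 100, which pays for the false alarms elsewhere. Appendix A.5 gives the proof.

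### 5.3 Discussion

**Is the problem itself hard?** No. On the circle example, nearest neighbor disambiguation converges exponentially (Cabannes et al., 2021a, Theorem 4), and so does the method of Corollary 6. The failure comes from minimizing the target loss against signed weights.

**Can tuning help?** Theorems 7(i) and 8 hold simultaneously over their ranges of $\lambda$, so they cover data-driven choices in those ranges. In Theorem 7(ii), the bad distribution depends on $\lambda$, while its regularity constants do not.

**What about local search?** The lower bounds concern the global minimizer (1), which is the estimator in the original convergence theorem. Alternating minimization may stop elsewhere, and we prove no lower bound for it.

## 6. Related Work

The closest work is Cabannes et al. (2021a). Their proof uses nonnegative weights, which make zero the smallest possible value of the objective. Their Appendix B.2 connects the method to Diffrac and announces consistency for it, but that proof does not cover ridge weights. Corollary 6 supplies such a result. Flammarion et al. (2017) obtain recovery guarantees for convex relaxations of linear, unsupervised discriminative clustering. We know of no earlier characterization of when (1) succeeds with kernel weights.

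With full supervision, the estimator (2) is consistent for general losses (Ciliberto et al., 2020). Margin conditions give exponential rates for plug-in rules (Audibert and Tsybakov, 2007; Cabannes et al., 2021b), and our final decoding step follows this idea. The infimum loss estimator of Cabannes et al. (2020) handles partial labels with ridge weights without selecting labels jointly, and our lower bounds do not concern it. Negative empirical risks also arise as a finite-sample effect in positive-unlabelled learning (Kiryo et al., 2017). Here the negative value persists as $n\to\infty$.

Energies of the form $J_A(y,y)$ appear in threshold dynamics. Esedoḡlu and Otto (2015) use surface tensions of negative type to obtain energy dissipation, and Esedoḡlu and Jacobs (2017) relax the positivity requirements on the convolution kernel. Cabannes et al. (2021a) similarly relate negative semidefiniteness to concavity. In Proposition 4, negative type decides statistical consistency. Finally, the proof of Theorem 7(ii) borrows the idea of the flat limit, in which kernel methods become polynomial methods (Driscoll and Fornberg, 2002).

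## 7. Conclusion

The exponential rates of nearest neighbor disambiguation extend to kernel ridge weights below $\eta^*(\ell)$ and fail in the worst case above it. Three questions remain open.

- *The critical case.* Our theorems do not cover $\eta=\eta^*<1$.
- *Fixed distributions.* For a universal kernel, consistency on each fixed problem as $\lambda\to0$ might hold somewhat beyond $\eta^*$. Theorem 8 shows that it does not always hold up to $\eta=1$.
- *Local search.* It would be useful to know which initializations of alternating minimization avoid the bad minimizers.

## References

- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*.
- Bach, F. and Harchaoui, Z. (2007). DIFFRAC: a discriminative and flexible framework for clustering. *NeurIPS*.
- Cabannes, V., Rudi, A. and Bach, F. (2020). Structured prediction with partial labelling through the infimum loss. *ICML*.
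- Cabannes, V., Bach, F. and Rudi, A. (2021a). Disambiguation of weak supervision leading to exponential convergence rates. *ICML*. arXiv:2102.02789.
- Cabannes, V., Bach, F. and Rudi, A. (2021b). Fast rates for structured prediction. *COLT*.
- Ciliberto, C., Rosasco, L. and Rudi, A. (2020). A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*.
- Cour, T., Sapp, B. and Taskar, B. (2011). Learning from partial labels. *JMLR*.
- Driscoll, T. and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*.
- Esedoḡlu, S. and Jacobs, M. (2017). Convolution kernels and stability of threshold dynamics methods. *SIAM Journal on Numerical Analysis*.
- Esedoḡlu, S. and Otto, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Communications on Pure and Applied Mathematics*.
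- Flammarion, N., Palaniappan, B. and Bach, F. (2017). Robust discriminative clustering with sparse regularizers. *JMLR*.
- Kiryo, R., Niu, G., du Plessis, M. and Sugiyama, M. (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the AMS*.

## Appendix A. Proofs

**Notation.** Let $\Lambda=\|L\|_{\rm op}$ and $\langle h,h'\rangle_n=n^{-1}\sum_ih_ih_i'$. If $Z,Y$ are the matrices with rows $e_{z_i},e_{y_i}$, then
$$
nJ_M(z,y)=\langle ZL,MY\rangle_F,\qquad |J_M(z,y)|\le\Lambda\|M\|_{\rm op}.\tag{6}
$$
With $\Sigma_n=n^{-1}\sum_ik_{x_i}\otimes k_{x_i}$, the weights are
$$
\alpha_j(x)=n^{-1}\langle k_x,(\Sigma_n+\lambda)^{-1}k_{x_j}\rangle.\tag{7}
$$
The ridge fit $g_h=\sum_jh_j\alpha_j(\cdot)$ of $h\in\mathbb R^n$ takes the values $Ah$ on the sample. By (7),
$$
\|Ah\|_n^2+\lambda\|g_h\|^2=\langle h,Ah\rangle_n\le\min\Big\{\|h\|_n^2,\ \frac1\lambda\Big\|\frac1n\sum_ih_ik_{x_i}\Big\|^2\Big\}.\tag{8}
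$$
If $h$ lists the sample values of $g\in\mathcal G$, then $g-g_h=\lambda(\Sigma_n+\lambda)^{-1}g$. Hence
$$
\|g-g_h\|\le\|g\|,\qquad\|h-Ah\|_n^2\le\lambda\|g\|^2.\tag{9}
$$

### A.1 Proofs of Lemmas 2 and 3

For an admissible $N$, we have $2N(u,0)+2N(0,v)=N(u,v)+N(u,-v)\ge|u^\top Lv|$. Replacing $(u,v)$ by $(tu,v/t)$ and optimizing over $t>0$ gives
$$
|u^\top Lv|\le4\sqrt{N(u,0)N(0,v)}.\tag{10}
$$
Call the states $(c,c,e_c)$ *idle*. They have zero displacement and zero cost. All other states have positive cost.

**Proof of Lemma 2.** Let $N$ certify some $\eta_1>\eta$, and take $(c,a,q)\in\Omega_\eta$ with $q\ne e_c$. Some $b\ne c$ has $0<q_b\le\eta<1$, so some $b'\ne b$ has $q_{b'}>0$. Put $v_0=e_b-e_{b'}$. For small $|t|$, the state $(c,a,q+tv_0)$ lies in $\Omega_{\eta_1}$.

Along this segment, $N(w)-\operatorname{cost}$ is a nonpositive quadratic function of $t$. Its leading coefficient $N(0,v_0)$ is positive by (10), because $v_0^\top Lv_0\neq0$. It is therefore negative at $t=0$.

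Now replace $N$ by the admissible form $(u,v)\mapsto N(\tau u,v/\tau)$, with $\tau<1$ close to one. The inequality stays strict at the finitely many vertex states of $\Omega_\eta$ with $q\ne e_c$. It also becomes strict when $q=e_c$ and $a\ne c$, where the value is multiplied by $\tau^2$. Some $\theta<1$ thus works at all vertex states, and by convexity on all of $\Omega_\eta$. ∎

**Proof of Lemma 3.** Let $\Omega$ be the set of vertex states of $\Omega_\eta$. Their displacements include $(e_a-e_c,0)$ and $(0,\eta(e_b-e_c))$, so they span $\mathcal H\times\mathcal H$. Identify quadratic forms with symmetric matrices on this space, and let $B$ represent $u^\top Lv$. Admissibility means $N\succeq0$ and $N+B\succeq0$.

Consider the nonempty convex set
$$
\{(N(w(\omega))-\operatorname{cost}(\omega))_{\omega\in\Omega}:N\text{ admissible}\}+\mathbb R_+^\Omega.
$$
It does not contain zero, since $\eta$ is not certified. It is closed, since positive semidefinite forms that are bounded on a spanning set are bounded. Strict separation gives weights $p_\omega\ge0$ with
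$$
\inf_{N\text{ admissible}}\sum_\omega p_\omega N(w(\omega))>\sum_\omega p_\omega\operatorname{cost}(\omega).\tag{11}
$$
Adding a small constant to all weights preserves (11), so we take them positive. Then $M=\sum_\omega p_\omega w(\omega)w(\omega)^\top$ is positive definite.

Let $-\beta_1,\dots,-\beta_r$ be the negative eigenvalues of $M^{1/2}BM^{1/2}$, with orthonormal eigenvectors $o_j$. The form $B$ vanishes on $\mathcal H\times\{0\}$, so $r\le m-1$. The matrix $M^{-1/2}(\sum_j\beta_jo_jo_j^\top)M^{-1/2}$ is admissible, and (11) gives
$$
\sum_j\beta_j>\sum_\omega p_\omega\operatorname{cost}(\omega).
$$
The functions $F_j=o_j^\top M^{-1/2}w$ are orthonormal in $L^2(p)$, and $\sum_\omega p_\omega F_j(\omega)w(\omega)=M^{1/2}o_j$. Write $w=(u,v)$. The projection $P_0$ onto their span therefore satisfies
$$
\sum_\omega p_\omega\,u^\top L(P_0v)=\sum_jo_j^\top M^{1/2}BM^{1/2}o_j=-\sum_j\beta_j.\tag{12}
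$$

Let $\mathcal V$ be spanned by the $F_j$ and the indicators of the true label. Send the weights of the idle states to infinity. The functions $u,v,F_j$ and the cost vanish on these states, so the preceding sums do not change. The normalized indicators are orthonormal, and their inner products with $u,v,F_j$ tend to zero. Hence (12) holds in the limit with $P$ in place of $P_0$.

Finally, $P$ fixes the function $\omega\mapsto e_{c(\omega)}$. Expanding $e_a=e_c+u$ and $q=e_c+v$ gives
$$
\sum_\omega p_\omega\,e_a^\top L(Pq)=\sum_\omega p_\omega\operatorname{cost}(\omega)+\sum_\omega p_\omega\,u^\top L(Pv).
$$
This is negative for large idle weights. Normalizing $p$ changes neither $P$ nor the sign. ∎

### A.2 Proof of Proposition 4

**(a)** At a vertex state $(c,a,e_b)$ of $\Omega_1$, we have $u^\top Lv=\ell(a,b)-\operatorname{cost}$. So an admissible $N$ certifies $1$ exactly when the positive semidefinite form $Q(u,v)=N(u,v)+u^\top Lv$ satisfies
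$$
Q(e_a-e_c,e_b-e_c)\le\ell(a,b)\quad\text{for all }a,b,c.\tag{13}
$$

Suppose $\eta^*=1$. Certificates for $\eta\uparrow1$ are bounded, as in the proof of Lemma 3, and any limit point certifies $1$. Taking $a=b$ in (13) shows that the kernel of $Q$ contains every $(u,u)$. Thus $Q(u,v)$ depends only on $u-v$. Since $u^\top Lv\le Q(u,v)$, (13) implies (4).

Conversely, assume (4). The case $a=b$ gives $v^\top Lv=-\langle v,Gv\rangle$ for an operator $G\succeq0$ on $\mathcal H$. Define $T:\mathcal H\to\mathcal H$ by $h^\top Lv=\langle Th,v\rangle$, and let
$$
Q_0(h)=\sup_{v\in\mathcal H}(v+h)^\top Lv.
$$
This is finite exactly when $Th$ is in the range of $G$, and then equals $\frac14\langle Th,G^+Th\rangle$. By (4), it is finite on the vectors $e_a-e_b$, which span $\mathcal H$. So $Q_0$ is a positive semidefinite quadratic form. The form $N(u,v)=Q_0(u-v)-u^\top Lv$ is admissible and satisfies (13).

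For a symmetric loss, the case $a=b$ of (4) is negative type. This case implies the others, because
$$
4u^\top Lv=(u+v)^\top L(u+v)-(u-v)^\top L(u-v)\le2\ell(a,b).
$$

**(b)** Scaling the loss does not change $\eta^*$. We may therefore take $\ell(0,1)=\beta$ and $\ell(1,0)=4-\beta$, with $\beta=4/(1+\rho)$. In the basis $e_1-e_0$ of $\mathcal H$, the form $u^\top Lv$ is $-4uv$. Its maximum under $u-v=\pm1$ is $1$, so (a) gives $\eta^*=1$ when $\beta\ge1$.

Let $\beta<1$. If $N$ certifies $\eta>0$, the states $(1,0,e_1)$ and $(0,0,(1-\eta)e_0+\eta e_1)$ give $N(1,0)\le\beta$ and $N(0,1)\le\beta/\eta$. By (10), $\eta\le\beta^2$.

At $\eta=\beta^2$, take $N(u,v)=(\beta u+v)^2/\beta$. It is admissible, since $N(u,v)-4uv=(\beta u-v)^2/\beta$. The non-idle vertex states give the following values.

| Displacement | Value of $N$ | Smaller of the two costs |
|---|---|---|
| $\pm(1,0)$ | $\beta$ | $\beta$ |
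| $\pm(0,\eta)$ | $\beta^3$ | $\beta^3$ |
| $\pm(1,\eta)$ | $\beta(1+\beta)^2$ | $\beta+(4-\beta)\beta^2$ |

In the last row, the cost exceeds $N$ by $2\beta^2(1-\beta)$. Hence $\eta^*=\beta^2$.

**(c)** The form $N(u,v)=\frac t2|L^\top u|^2+\frac1{2t}|v|^2$ is admissible for every $t>0$. On $\Omega_\eta$,
$$
|L^\top u|^2\le m\ell_{\max}^2\mathbf 1_{a\ne c},\qquad |v|^2=\sum_{b\ne c}q_b^2+\Big(\sum_{b\ne c}q_b\Big)^2\le m\eta\sum_{b\ne c}q_b.
$$
With $t=2\ell_{\min}/(m\ell_{\max}^2)$, it certifies $\eta=4/(m\rho)^2$.

**(d)** The Paley graph has degree $(m-1)/2$ and diameter two, so (c) gives the lower bound. Its adjacency eigenvalues on $\mathcal H$ are $(-1\pm\sqrt m)/2$, with equal multiplicities. Thus the entries of $L$ sum to $3m(m-1)/2$, and the absolute values of its eigenvalues on $\mathcal H$ sum to $(m-1)\sqrt m/2$.

Let $N$ certify some $\eta\in(0,1/(m-1)]$, and let $T_1,T_2$ be the traces of $N(\cdot,0)$ and $N(0,\cdot)$. Sum the constraints over the states $(c,a,e_c)$. Separately, sum them over the states with $a=c$ and $q_b=\eta$ for all $b\ne c$. This gives
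$$
2mT_1\le\tfrac32m(m-1),\qquad\eta^2m^2T_2\le\tfrac32\eta\, m(m-1).
$$
Apply (10) with $u=v$ ranging over an orthonormal eigenbasis of $L$ on $\mathcal H$. By Cauchy–Schwarz,
$$
\frac{m(m-1)^2}4\le16T_1T_2\le\frac{18(m-1)^2}{\eta m}.
$$
So $\eta\le72/m^2$. The certified values form an interval and $72/m^2<1/(m-1)$, which proves the upper bound. ∎

### A.3 Proofs of Theorem 5 and Corollary 6

Fix $\eta'\in(\eta,\eta^*)$, and take $N,\theta$ from Lemma 2 at $\eta'$. Choose any $0<\varepsilon\le(1-\theta)\ell_{\min}/(6\Lambda)$, and set
$$
r_0=\frac\varepsilon{4R},\qquad\lambda_0=\min\Big\{\frac1{16R^2},\frac{\varepsilon^2p_0r_0^\kappa}{8R^2}\Big\},\qquad\delta=\varepsilon\sqrt\lambda\le r_0.
$$

**Cells.** Take a maximal subset of $\mathcal X_0$ with pairwise distances above $\delta/2$. Its balls of radius $\delta/4$ are disjoint and have mass at least $p_\delta=p_0(\delta/4)^\kappa$. Its Voronoi cells therefore partition $\mathcal X_0$ into at most $1/p_\delta$ sets, each of diameter at most $\delta$ and mass at least $p_\delta$. Since $g^*$ is $R$-Lipschitz and $R\delta<\sqrt2$, the true label is constant on each cell.

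Consider the event that every cell $Q$ has two properties:

- it contains at least $n\nu_{\mathcal X}(Q)/2$ samples;
- each wrong label is a candidate for at most a fraction $\eta'$ of those samples.

Apply Chernoff's bound to the first property, and Hoeffding's bound, conditionally on the inputs, to the second. The event fails with probability at most
$$
\frac m{p_\delta}\exp\big(-np_\delta\min\{1/8,(\eta'-\eta)^2\}\big).
$$
This has the required form. We work on this event from now on.

**The fit to the true labels.** Let $\hat g(x)=\sum_j\alpha_j(x)e_{y_j^*}$ and $h=g^*-\hat g$. By (9), $h$ is $R$-Lipschitz and $n^{-1}\sum_i|h(x_i)|^2\le\lambda R^2$. For $x\in\mathcal X_0$, the cells meeting $\mathcal B(x,r_0)$ lie in $\mathcal B(x,2r_0)$ and contain at least $np_0r_0^\kappa/2$ samples. Hence
$$
|\hat g(x)-e_{f^*(x)}|\le2Rr_0+\sqrt{\frac{2\lambda R^2}{p_0r_0^\kappa}}\le\varepsilon.\tag{14}
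$$

**The linear terms.** Fix any $(z,y)\in\mathcal Y^n\times C_n$, and let $n_1$ count the indices with $(z_i,y_i)\ne(y_i^*,y_i^*)$. Put $U=Z-Y^*$ and $V=Y-Y^*$. Each has at most $n_1$ nonzero rows, all of norm $\sqrt2$. Also put
$$
\Gamma=\sum_i\big(\ell(z_i,y_i^*)+\ell(y_i^*,y_i)\big)\ge\ell_{\min}n_1.
$$
By (6) and the symmetry of $A$,
$$
n\big(J_A(z,y)-J_A(y^*,y^*)\big)=\langle UL,AY^*\rangle_F+\langle AY^*L,V\rangle_F+\langle UL,AV\rangle_F.
$$
The rows of $AY^*$ are $\hat g(x_i)$. By (14), the first two terms sum to at least $\Gamma-2\sqrt2\Lambda\varepsilon n_1$.

**The quadratic term.** Let $\bar V$ be obtained by averaging the rows of $V$ within each cell. By (7), two columns of $A$ indexed in the same cell satisfy
$$
|A_{\cdot j}-A_{\cdot j'}|^2=\frac1n\big\|\Sigma_n^{1/2}(\Sigma_n+\lambda)^{-1}(k_{x_j}-k_{x_{j'}})\big\|^2\le\frac{\delta^2}{n\lambda}=\frac{\varepsilon^2}n.
$$
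We have $A(V-\bar V)=(A-\bar A)V$, where $\bar A$ averages the columns of $A$ within cells. Its Frobenius norm is at most $\sqrt2n_1\varepsilon/\sqrt n\le\varepsilon\sqrt{2n_1}$. Therefore
$$
|\langle UL,A(V-\bar V)\rangle_F|\le2\Lambda\varepsilon n_1.
$$

Let $q_i$ be the average of $e_{y_j}$ over the cell of $x_i$. Since $y_j\in s_j$, the state $\omega_i=(y_i^*,z_i,q_i)$ belongs to $\Omega_{\eta'}$. Its displacement consists of the $i$th rows of $U$ and $\bar V$. The true label is constant on cells, so $\sum_i\operatorname{cost}(\omega_i)=\Gamma$.

Diagonalize $A=\sum_ja_jo_jo_j^\top$, with $(o_j)$ an orthonormal basis and $a_j\in[0,1]$. Admissibility and Parseval's identity give
$$
\begin{aligned}
\langle UL,A\bar V\rangle_F&=\sum_ja_j(U^\top o_j)^\top L(\bar V^\top o_j)\\
&\ge-\sum_jN(U^\top o_j,\bar V^\top o_j)=-\sum_iN(w(\omega_i))\ge-\theta\Gamma.
\end{aligned}
$$

**Conclusion.** Combining the estimates,
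$$
n\big(J_A(z,y)-J_A(y^*,y^*)\big)\ge\big((1-\theta)\ell_{\min}-5\Lambda\varepsilon\big)n_1,
$$
which is positive when $n_1>0$. Thus $(y^*,y^*)$ is the unique minimizer. For $x\in\mathcal X_0$ and $a\ne c=f^*(x)$, (14) gives $(e_a-e_c)^\top L\hat g(x)\ge\ell_{\min}-\sqrt2\Lambda\varepsilon>0$. So $f_n(x)=f^*(x)$. ∎

**Proof of Corollary 6.** The inner minimum in (5) equals $1-n^{-1}\operatorname{tr}(Y^\top AY)$. Up to a term independent of $y$, this is $J_A(y,y)$ for the 0-1 loss, whose threshold is one. Apply the proof above to that loss. Choose $\varepsilon$ small enough that the final decoding inequality also holds for $\ell$. ∎

### A.4 Proof of Theorem 7

**The distribution.** Take $(\Omega,p,\mathcal V)$ from Lemma 3, and call the value in (3) $-4\gamma$. Draw $\omega\sim p$ and then $\tilde y\sim q(\omega)$. Set $S=\{c(\omega),\tilde y\}$ and $X=x(\omega)$, where the map $x(\cdot)$ will be chosen so that $X$ determines $c(\omega)$. Assumption 2 then holds with $f^*(X)=c(\omega)$. Assumption 1 holds with $p_0=\min_\omega p_\omega$.

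Let $\phi$ be a vector listing an orthonormal basis of $\mathcal V$, and let $G_n=n^{-1}\sum_i\phi(\omega_i)\phi(\omega_i)^\top$. Let $P_n$ project $\mathbb R^n$ orthogonally onto the sample values of $\mathcal V$. When $G_n$ is invertible, $(P_n)_{ij}=n^{-1}\phi(\omega_i)^\top G_n^{-1}\phi(\omega_j)$.

Put $\tilde z_i=a(\omega_i)$. The law of large numbers gives $G_n\to I$ and $J_{P_n}(\tilde z,\tilde y)\to-4\gamma$. So the following event, which depends on neither $\lambda$ nor $x(\cdot)$, has probability tending to one:

- $J_{P_n}(\tilde z,\tilde y)\le-3\gamma$;
- $\|G_n-I\|_{\rm op}\le\min\{1/2,\gamma/\Lambda\}$;
- every state $\omega$ has empirical frequency at most $2p_\omega$.

We claim that, on this event,
$$
\|\zeta A-P_n\|_{\rm op}\le\gamma/\Lambda\ \text{ for some }\zeta>0\quad\Longrightarrow\quad\nu_{\mathcal X}(f_n\ne f^*)\ge\frac{\gamma^2}{4\Lambda^2}.\tag{15}
$$
To see this, put $\hat z_i=f_n(x_i)$. The pair $(\hat z,\hat y)$ minimizes $J_{\zeta A}$, and $(\tilde z,\tilde y)$ is feasible. Applying (6) twice gives $J_{P_n}(\hat z,\hat y)\le-\gamma$.

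On the other hand, $P_nY^*=Y^*$, so $J_{P_n}(y^*,\hat y)=n^{-1}\sum_i\ell(y_i^*,\hat y_i)\ge0$. If a fraction $t$ of the $\hat z_i$ is wrong, Cauchy–Schwarz bounds the difference between these two values by $\Lambda\sqrt{2t}$. Thus $t\ge\gamma^2/(2\Lambda^2)$, and the bound on the empirical frequencies proves (15).

**Part (i).** Take $x(\omega)=\phi(\omega)/M$, padded with zeros, where $M=\max_\omega|\phi(\omega)|$. The indicators of the true label are linear in $X$, which gives Assumption 3. Put $\lambda'=\lambda M^2$. The matrix $A$ has the same range as $P_n$, and its nonzero eigenvalues are $t/(t+\lambda')$ for $t$ an eigenvalue of $G_n$. Since
$$
\Big|\frac{(1+\lambda')t}{t+\lambda'}-1\Big|\le|t-1|,
$$
(15) applies with $\zeta=1+\lambda'$, for every $\lambda>0$.

**Part (ii), small $\lambda$.** By linear independence, there are $t_1,\dots,t_D\in\mathcal G$ with $t_j(o)=0$ and $\partial_it_j(o)=\mathbf 1_{i=j}$. The map $t=(t_1,\dots,t_D)$ is a diffeomorphism near $o$. Let $\Psi(u)=k_{t^{-1}(u)}$, and
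$$
\chi(\varepsilon)=\sup_{|u|\le2\varepsilon}\|\mathrm D\Psi(u)-\mathrm D\Psi(0)\|_{\rm op}.
$$
Then $\chi(\varepsilon)\to0$ as $\varepsilon\to0$.

Choose $\xi:\Omega\to\mathbb R^{D-m}$ with $|\xi|\le1$, whose coordinates span $\mathcal V$ together with the indicators of the true label. This is possible because $D-m\ge m-1$. For small constants $\delta,\varepsilon$ and for $\lambda\le\lambda_1:=(\delta\varepsilon)^2$, set
$$
\varepsilon'=\sqrt\lambda/\delta\le\varepsilon,\qquad x(\omega)=t^{-1}\big(\varepsilon e_{c(\omega)},\ \varepsilon'\xi(\omega)\big).
$$
Assumption 3 holds with $g^*=(t_1,\dots,t_m)/\varepsilon$, whose norm does not depend on $\lambda$.

Suppose $h$ is in the range of $P_n$. It lists the values of a linear combination of the functions $t_j/\varepsilon$ for $j\le m$ and $t_j/\varepsilon'$ for $j>m$. Since $G_n\succeq I/2$, this combination can be chosen with norm at most $C\|h\|_n/\varepsilon'$, where $C$ does not depend on $n,\lambda,\delta,\varepsilon$. By (9),
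$$
\|h-Ah\|_n\le C\delta\|h\|_n.
$$

Suppose instead that $P_nh=0$. Then $h$ sums to zero on each class, and $\sum_ih_i\xi(\omega_i)=0$. Hence
$$
\sum_ih_ik_{x_i}=\sum_ih_i\Big[\Psi(\varepsilon e_{y_i^*},\varepsilon'\xi(\omega_i))-\Psi(\varepsilon e_{y_i^*},0)-\mathrm D\Psi(0)(0,\varepsilon'\xi(\omega_i))\Big].
$$
Each bracket has norm at most $\varepsilon'\chi(\varepsilon)$. By (8), $\|Ah\|_n\le\chi(\varepsilon)\|h\|_n/\delta$.

Together, these bounds give $\|A-P_n\|_{\rm op}\le C\delta+\chi(\varepsilon)/\delta$. Choose $\delta$ and then $\varepsilon$ to make this at most $\gamma/\Lambda$. Now (15) applies for every $\lambda\le\lambda_1$.

**Part (ii), large $\lambda$.** For $\lambda\ge\lambda_1$, use a fully supervised problem with two inputs $t^{-1}(\tau e_1)$ and $t^{-1}(\tau e_2)$. Give them distinct labels, called 1 and 2, and give the second input mass $1/(16\rho)$. The class indicators are $t_1/\tau$ and $t_2/\tau$.

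As $\tau\to0$, both feature vectors tend to $k_o$. By (7) and the resolvent identity, at both inputs,
$$
n\,(k(o,o)+\lambda)\,\alpha_j(x)\longrightarrow k(o,o)>0,
$$
uniformly in $\lambda\ge\lambda_1$, in $j$ and in the sample. Fix $\tau$ so small that all weights are positive and within a factor two of each other.

With probability tending to one, label 2 has empirical frequency at most $1/(8\rho)$. Its total weight is then less than $1/\rho$ times that of label 1, so (2) predicts 1 at both inputs. The error probability is $1/(16\rho)$.

Taking the larger $R$ and the smaller $p_0$ of the two constructions proves (ii). ∎

### A.5 Proof of Theorem 8

Let $\sigma$ be the bandwidth and $\beta=\sigma^{-2}$. In angular coordinates,
$$
k(\theta,\theta')=e^{\beta(\cos(\theta-\theta')-1)}=\sum_{j\in\mathbb Z}\mu_{|j|}e^{\mathrm ij(\theta-\theta')},\qquad\mu_j=e^{-\beta}\sum_{r\ge0}\frac{(\beta/2)^{2r+j}}{r!\,(r+j)!}.
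$$
The norm of $\mathcal G$ is given by $\|g\|^2=\sum_j|\hat g_j|^2/\mu_{|j|}$, where $\hat g_j$ are the Fourier coefficients. Constants belong to $\mathcal G$, which gives Assumption 3. Assumption 1 holds with $\kappa=1$, since $d(\theta,\theta')\le|\theta-\theta'|/\sigma$. Assumption 2 holds with $\eta=1/2$.

**The cutoff.** The ratio of $\mu_j$ to $(\beta/2)^j/j!$ stays between two positive constants, so $\log(1/\mu_j)\sim j\log j$. For small $\lambda$, let $K=K(\lambda)$ be the largest integer with $\mu_K\ge\lambda^{2/3}$. As $\lambda\to0$,
$$
K\log K\sim\tfrac23\log(1/\lambda),\qquad\lambda/\mu_K\to0,\qquad\sum_{|j|\ge2K}\mu_{|j|}=\lambda^{4/3+o(1)}.\tag{16}
$$
In particular, $\lambda\ge e^{-\sqrt n}$ implies $K\le K_n$, where $K_n=o(\sqrt n)$.

Call a quantity *negligible*, written $o_*(1)$, if it is bounded by a deterministic function of $\lambda$ that vanishes as $\lambda\to0$, plus a random variable that tends to zero in probability. That variable must depend on neither $\lambda$ nor the selected labels.

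Let $\tilde g_h$ be the Fourier truncation of $g_h$ to $|j|<2K$. By (8), $\|g_h\|\le\|h\|_n/\sqrt\lambda$. Cauchy–Schwarz and (16) then give, for $\|h\|_n\le100$,
$$
\|g_h-\tilde g_h\|_\infty=o_*(1).\tag{17}
$$
Also, $\ell(z,y)=z+100y-101zy$, and $\|\mathbf 1-A\mathbf 1\|_n^2\le\lambda/\mu_0$ by (9). Writing bars for sample means,
$$
J_A(z,y)=\bar z+100\bar y-101\langle z,Ay\rangle_n+o_*(1).\tag{18}
$$

**A feasible pair with negative value.** Define
$$
z_i=\mathbf 1\{\cos K\theta_i\ge-1/\sqrt2\},\qquad y_i=\mathbf 1\{\cos K\theta_i\ge1/\sqrt2,\ 1\in s_i\}.
$$
The Fourier truncation of $\mathbb E[y_i\mid\theta_i=\theta]$ to $|j|<2K$ is
$$
F(\theta)=\frac18+\frac{\sqrt2}{2\pi}\cos K\theta.
$$
By (9) and (16), $\|F-AF\|_n=o_*(1)$. The remainder $H_i=y_i-F(\theta_i)$ is bounded, and $\mathbb E[H_ie^{\mathrm ij\theta_i}]=0$ for $|j|<2K$. Therefore
$$
\mathbb E\sum_{K\le K_n}\sum_{|j|<2K}\Big|\frac1n\sum_iH_ie^{\mathrm ij\theta_i}\Big|^2=O(K_n^2/n)\to0,\tag{19}
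$$
where $H$ depends on $K$.

The empirical Gram matrix of the Fourier modes $|j|<2K_n$ differs from the identity by $O(K_n^2/n)$ in expected squared Frobenius norm. So, with probability tending to one, $\|\tilde g_H\|_{L^2}\le\sqrt2\|\tilde g_H\|_n=O(1)$. By (8), (17), (19) and Cauchy–Schwarz on the Fourier coefficients,
$$
\|AH\|_n^2\le\langle H,g_H\rangle_n=\langle H,\tilde g_H\rangle_n+o_*(1)=o_*(1).
$$
Thus $\langle z,Ay\rangle_n=\langle z,F\rangle_n+o_*(1)$.

The variables $z_i$, $y_i$ and $z_iF(\theta_i)$ have means $3/4$, $1/8$ and $\frac12(3/16+1/\pi^2)$. Their sample means have negligible errors, because the variances, summed over $K\le K_n$, are $O(K_n/n)$. By (18),
$$
\min J_A\le\frac34+\frac{100}8-\frac{101}2\Big(\frac3{16}+\frac1{\pi^2}\Big)+o_*(1)\le-1.335+o_*(1).\tag{20}
$$

**A negative value requires many false alarms.** For any binary vectors $z,y$, the bound $\|2A-I\|_{\rm op}\le1$ gives
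$$
\langle z,Ay\rangle_n=\tfrac12\langle z,y\rangle_n+\tfrac12\langle z,(2A-I)y\rangle_n\le\tfrac12\big(\bar y+\sqrt{\bar z\bar y}\big).
$$
Substitute this in (18) and minimize over $\bar y\ge0$. We obtain
$$
J_A(z,y)\ge\bar z+49.5\,\bar y-50.5\sqrt{\bar z\bar y}-o_*(1)\ge-11.89\,\bar z-o_*(1).\tag{21}
$$

**Passing to new inputs.** Let $g$ be the ridge fit of $101\hat y-\mathbf 1$. Then $f_n=1$ wherever $g>0$, and
$$
J_A(z,\hat y)=100\langle A\mathbf 1,\hat y\rangle_n-\langle z,g\rangle_n.
$$
Let $W=\{\tilde g>1/10\}$, where $\tilde g$ is the truncation of $g$. For small $\lambda_0$, (17) shows that $g>0$ on $W$ and $g\le1/10+o_*(1)$ outside $W$. By (20),
$$
J_A(\mathbf 1_W,\hat y)\le\min J_A+\tfrac1{10}+o_*(1)\le-1.235+o_*(1).
$$
By (21), the empirical mass of $W$ is at least $0.103-o_*(1)$.

Since $\tilde g$ has degree below $2K$, the set $W$ is a union of at most $2K_n$ arcs. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the difference between empirical and true mass, uniformly over such sets, by $O_{\mathbb P}(K_n/\sqrt n)=o_{\mathbb P}(1)$. Hence
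$$
\nu_{\mathcal X}(f_n\ne f^*)\ge\nu_{\mathcal X}(W)\ge0.103-o_*(1).
$$
Choosing $\lambda_0$ small enough completes the proof. ∎
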